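# A short proof of the oracle property for modal regression in the partially varying coefficient single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu, Lv, Yu and Deng (2015) stated an oracle property for SCAD-penalized modal regression with splines in the partially varying coefficient single-index model. We derive its three parts (convergence rate, sparsity and asymptotic normality) from one linear approximation of the gradient, proved by Taylor's formula and the inequalities of Chebyshev and Hoeffding. The smoothness order $r>2$ and the number of knots are those of the original paper. We make explicit several conditions that the original argument uses without listing: bounded index covariates, third moments of the other covariates, an index density bounded below, nondegeneracy, a score centred given all covariates, and a penalty that is flat near the nonzero parameters. The normal limit is false as originally printed. We prove it with the correct covariance and an explicit centring term, which is negligible under a Hölder condition on the design.

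**Keywords:** Oracle property; Modal regression; Single-index model; Polynomial splines; SCAD

## 1. Introduction

The partially varying coefficient single-index model of Wong, Ip and Zhang (2008) is

$$Y=Z^\top\theta_0(U)+g_0(X^\top\beta_0)+\varepsilon. \tag{1.1}$$

Here $U$ is scalar, $X\in\mathbb R^p$ and $Z\in\mathbb R^q$. The functions $\theta_0=(\theta_{01},\dots,\theta_{0q})^\top$ and $g_0$ are unknown, and $\beta_0$ is a unit vector with $\beta_{01}>0$.

Feng and Xue (2013) selected variables in (1.1) by least squares with the SCAD penalty of Fan and Li (2001). Zhu et al. (2015) replaced least squares by the modal criterion of Yao, Lindsay and Li (2012). Their main result is the oracle property, stated in three theorems. Each theorem has its own Taylor analysis. The third also imports a lemma of Feng and Xue and eliminates the spline coefficients by inverting random matrices of growing size. Han, Xue and Xie (2024) use a similar scheme in a related least-squares model.

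General sieve theory offers two other routes. The theorem of Ding and Nan (2011) requires a convergence rate and stochastic equicontinuity to be established first. Andresen and Spokoiny (2014) instead approximate the gradient linearly near the truth; see also He and Shao (2000). Andresen (2014) verifies their conditions for a wavelet least-squares estimator in the single-index model, through lengthy calculations that include random matrix bounds.

We borrow the idea of linearizing the gradient and prove the linearization directly. In coordinates $v$ that are orthonormal for the information inner product, the gradient of the loss is $v-S$ up to a negligible error, where the random vector $S$ does not depend on $v$. Testing this identity in three directions gives the three theorems:

- the direction of the estimator itself gives the rate;
- the direction of a coefficient whose true value is zero gives sparsity;
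- the direction orthogonal to the nuisance functions gives normality.

No chaining, matrix concentration inequality or block inversion is needed. The only result cited from spline theory is Jackson's inequality.

The remaining ingredients are also known. Minimization over a ball and the derivative test for sparsity follow Fan and Li (2001). The flat part of SCAD is used as in Kim, Choi and Oh (2008). Orthogonalization for spline single-index estimators appears in Zhao, Lian and Liang (2017). Bounding the bias by a product of two approximation errors is the idea of Donald and Newey (1994).

The statements of Zhu et al. cannot be proved verbatim. Their covariance ignores the estimation of $g_0$, their limit omits a bias that need not vanish, and their list of conditions is incomplete. We therefore prove corrected statements, under conditions C1–C7 of the Appendix. Section 2 gives these statements, and Section 3 gives counterexamples to the uncorrected ones. Section 4 concludes, and the Appendix contains the proofs.

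## 2. Estimation and variable selection

Let $(Y_i,X_i,Z_i,U_i)$, $i=1,\dots,n$, be independent observations from (1.1). The dimensions $p,q$ and the bandwidth $h$ are fixed, and $\phi_h$ is the $N(0,h^2)$ density. The variables $U$ and $T=X^\top\beta_0$ take values in compact intervals $\mathcal U$ and $\mathcal T$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\vartheta\|^2=\int_{\mathcal U}|\vartheta|^2$ and $\|f\|_T^2=Ef(T)^2$.

### 2.1. The spline estimator

Following Yu and Ruppert (2002), take $\beta^{(1)}=(\beta_2,\dots,\beta_p)^\top$ as the free parameter and set $\beta_1=(1-|\beta^{(1)}|^2)^{1/2}$. Let $J$ be the Jacobian $\partial\beta/\partial\beta^{(1)}$ at the truth.

Let $\mathcal S_1$ and $\mathcal S_2$ be spline spaces of fixed degrees on $\mathcal U$ and $\mathcal T$, with numbers of knots of order $K$. Since $X^\top\beta$ can leave $\mathcal T$, we continue each spline by its end polynomial pieces. The criterion of Zhu et al., for $\theta_j\in\mathcal S_1$ and $g\in\mathcal S_2$, is

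$$-\frac1n\sum_{i=1}^n\phi_h\{Y_i-Z_i^\top\theta(U_i)-g(X_i^\top\beta)\}+\sum_{j=1}^q p_{\lambda_{1j}}(\|\theta_j\|)+\sum_{s=2}^p p_{\lambda_{2s}}(|\beta_s|). \tag{2.1}$$

The SCAD penalty is defined by $p_\lambda(0)=0$ and $p'_\lambda(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$, with $a>2$. It is nondecreasing, has slope $\lambda$ on $(0,\lambda)$, and is constant on $[a\lambda,\infty)$. The tuning parameters are nonrandom, with extremes $\lambda_{\min}$ and $\lambda_{\max}$. As in the original proof, the estimator is a local minimizer.

### 2.2. The oracle property

Label the covariates so that $\theta_{0j}\ne0$ exactly for $j\le d_1$, and $\beta_{0s}\ne0$ exactly for $s\le d_2$.

**Theorem 1.** *Suppose that C1–C7 hold; in particular $r>2$, $K\to\infty$ and $K=O(n^{1/(2r+1)})$. Then there are estimators that are local minimizers of (2.1) with probability tending to one and satisfy*

$$|\hat\beta-\beta_0|+\|\hat\theta-\theta_0\|+\|\hat g-g_0\|_T=O_p(K^{-r}). \tag{2.2}$$

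**Remark 1.** Zhu et al. write the rate as $K^{-r}+a_n$, where $a_n$ is the largest slope of the penalty at a nonzero true parameter. Their condition on $p''_\lambda$ eventually places the size of each such parameter outside $(\lambda,a\lambda)$. Thus $a_n$ is either zero or bounded below by a positive constant. In the second case their bound asserts no convergence, and we do not treat it. In the first case C7 adds only a margin above $a\lambda$, which cannot be omitted (Example 5). The margin is automatic when $\lambda_{\max}\to0$.

**Theorem 2.** *Suppose that C1–C6 hold, $\lambda_{\max}\to0$ and $K^r\lambda_{\min}\to\infty$. Then every sequence of local minimizers satisfying (2.2) has, with probability tending to one, $\hat\beta_s=0$ for all $s>d_2$ and $\hat\theta_j=0$ for all $j>d_1$.*

For the limit distribution put

$$w=-E\{\phi_h''(\varepsilon)\mid U,X,Z\},\qquad G=g_0'(T)J^\top X,\qquad \eta_0=Z^\top\theta_0(U)+g_0(T).$$

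The subscript $\mathcal A$ restricts a vector or matrix to the nonzero components. Thus $G_{\mathcal A}$ has $d_2-1$ entries and $J_{\mathcal A}$ is $d_2\times(d_2-1)$.

Let $\mathcal N$ be the space of variables $Z_{\mathcal A}^\top\vartheta(U)+f(T)$ with $\|\vartheta\|+\|f\|_T<\infty$. Let $\mathcal N_n$ be the subspace in which $\vartheta_j\in\mathcal S_1$ and $f\in\mathcal S_2$. Denote by $\Pi$ and $\Pi_n$ the orthogonal projections onto these spaces for the inner product $E(w\,\cdot\,\cdot)$. Define

$$\widetilde G=G_{\mathcal A}-\Pi G_{\mathcal A},\qquad \Sigma_1=E(w\widetilde G\widetilde G^\top),\qquad \Sigma=E\{\phi_h'(\varepsilon)^2\widetilde G\widetilde G^\top\},$$

$$\widetilde G_n=G_{\mathcal A}-\Pi_nG_{\mathcal A},\qquad \Sigma_{1n}=E(w\widetilde G_n\widetilde G_n^\top),\qquad \mu_n=E(w\eta_0\widetilde G_n).$$

**Theorem 3.** *Suppose that the conditions of Theorem 2 hold, $d_2\ge2$ and $K\asymp n^{1/(2r+1)}$. Then every sequence of local minimizers satisfying (2.2) obeys*

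$$\sqrt n\,\big(\hat\beta_{\mathcal A}-\beta_{0\mathcal A}-J_{\mathcal A}\Sigma_{1n}^{-1}\mu_n\big)\xrightarrow{D}N\big(0,\;J_{\mathcal A}\Sigma_1^{-1}\Sigma\Sigma_1^{-1}J_{\mathcal A}^\top\big). \tag{2.3}$$

*The centring term can be omitted if and only if $\sqrt n\,\mu_n\to0$. This holds when the functions of $U$ and $T$ that make up $\Pi G_{\mathcal A}$ are Hölder continuous with an exponent greater than $1/2$.*

The same proof gives (2.3) for the unpenalized fit of the true submodel, so this is an oracle property.

**Remark 2.** Zhu et al. project $G_{\mathcal A}$ only on the varying-coefficient terms. In the limit their residual is $G^\circ$, the residual from the space $\{Z_{\mathcal A}^\top\vartheta(U)\}$. It equals $\widetilde G$ exactly when $E(wG^\circ\mid T)=0$. Since (2.3) determines the limit, it also yields the printed statement in every case, under our conditions, in which that statement is true.

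## 3. Examples

All examples are variations on one design. Take $p=2$, $q=1$ and $\beta_0=(1,1)^\top/\sqrt2$, so that $J=(-1,1)^\top$. Let $U,T$ be uniform on $[0,1]$, let $Z,\xi$ be symmetric random signs, and let $\varepsilon\sim N(0,1)$, all independent. For a constant $\kappa$ and a continuous function $\alpha$, set

$$X=T\beta_0+\tfrac12\{\xi+\kappa+Z\alpha(U)\}J,\qquad g_0(t)=t,\qquad\theta_0(u)=u^4.$$

Use cubic splines with $K=\lfloor n^{1/9}\rfloor$ equally spaced knots, $r=4$, and all tuning parameters equal to $1/K$.

Then $w$ is a positive constant, $G=\xi+\kappa+Z\alpha(U)$ and $\widetilde G=\xi$. Condition C6 holds because $\xi$, $Z\vartheta(U)$ and $f(T)$ are orthogonal, and the rest of C1–C7 is immediate. Every example satisfies the conditions listed by Zhu et al. We disregard only their clause that the $q\times p$ matrix $E(ZX^\top\mid U)$ be positive definite, which has no meaning when $p\neq q$, as in their own simulations.

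### 3.1. The limit distribution

**Example 1 (covariance).** Let $\alpha=0$ and $\kappa\neq0$. Then $\mu_n=0$, and the limiting covariance is $w^{-2}E\{\phi_h'(\varepsilon)^2\}JJ^\top$. The printed formula uses $G^\circ=\xi+\kappa$, so it is too small by the factor $1+\kappa^2$.

**Example 2 (bias).** Let $\pi_n$ be the $L^2[0,1]$ projection onto $\mathcal S_1$. Then $\widetilde G_n=\xi+Z(\alpha-\pi_n\alpha)(U)$, and so

$$\sqrt n\,\mu_n=\sqrt n\,w\int_0^1(\theta_0-\pi_n\theta_0)\,\alpha .$$

On each knot interval, the $L^1$ distance from $u^4$ to the cubics is of order $K^{-5}$. As a functional of $\alpha\in C[0,1]$, the right side therefore has norm at least $c\sqrt nK^{-4}\to\infty$. By the uniform boundedness principle, some continuous $\alpha$ makes $\sqrt n\,\mu_n$ unbounded. For that design $\sqrt n(\hat\beta-\beta_0)$ is not tight.

### 3.2. The regularity conditions

Now take $\alpha=0$ and $\kappa=0$. In each of the following variations the conclusion of Theorem 1 fails.

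**Example 3 (second moments are not enough).** Given $U=u$, let $Z$ be symmetric, with $|Z|=1$ with probability $u^8/2$, $|Z|=u^{-5}$ with probability $u^{10}/2$, and $Z=0$ otherwise. Then $E(Z^2\mid U=u)=(1+u^8)/2$.

Let $t_1$ be the first knot. With probability bounded away from zero, exactly one observation has $U_i<t_1$ and $Z_i\ne0$, and it has $|Z_i|=1$. Stationarity in the direction $(t_1-u)_+^3$ forces its residual to vanish. But under (2.2) this residual is $\varepsilon_i+o_p(1)$, by (A.5).

**Example 4 (conditioning on the index is not enough).** Replace $\varepsilon$ by $\varepsilon+\xi/2$. The score is still centred given $(U,T,Z)$. Under (2.2), however, (A.5) shows that the derivative of (2.1) in $\beta_2$ converges to $E\{\xi\phi_h'(\varepsilon+\xi/2)\}\neq0$.

**Example 5 (the margin in C7).** Let $h=1$, $a=3.7$ and $a\lambda_{22}=\beta_{02}-1/n$, so that $a_n=0$. Write $\hat b=\hat\beta_2-\beta_{02}$. By Lemma 1, stationarity under (2.2) requires

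$$w\hat b+\frac{(-\hat b-1/n)_+}{a-1}=-\frac1n\sum_{i=1}^n\phi_h'(\varepsilon_i)\xi_i+o_p(n^{-1/2}).$$

Since $w=1/(4\sqrt\pi)<1/(a-1)$, the left side is at least $-w/n$. The right side is smaller than this with probability tending to $1/2$.

## 4. Conclusions

Under C1–C7 and the stated rates for the knots and tuning parameters, one gradient expansion gives the corrected oracle property. The correction does not affect the bandwidth rule of Zhu et al. If $\varepsilon$ is independent of the covariates, the covariance in (2.3) still depends on $h$ only through the factor $E\{\phi_h'(\varepsilon)^2\}/w^2$. Global minimizers, data-driven tuning and growing $p$ or $q$ are not covered here.

## Appendix: Proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and $n$ is large. For $v=(b,\vartheta,f)$, with $b\in\mathbb R^{p-1}$ and $\vartheta=(\vartheta_1,\dots,\vartheta_q)^\top$, write

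$$\ell_v=G^\top b+Z^\top\vartheta(U)+f(T).$$

**C1.** $U$ and $T$ have densities bounded away from zero on $\mathcal U$ and $\mathcal T$. The density of $U$ is bounded.

**C2.** For some $r>2$, the functions $\theta_{0j}$ and $g_0$ have $m=\lceil r\rceil-1$ derivatives, the last being Hölder continuous with exponent $r-m$. (For integer $r$, it suffices to have $r$ continuous derivatives.) The splines have degree at least $m$.

**C3.** $X$ and $E(|Z|^2\mid U)$ are bounded, and $E|Z|^3<\infty$.

**C4.** The knots are simple and nonrandom, and every knot interval has length between $c/K$ and $C/K$. Moreover $K\to\infty$ and $K=O(n^{1/(2r+1)})$.

**C5.** $E\{\phi_h'(\varepsilon)\mid U,X,Z\}=0$ and $w>0$.

**C6.** $E(w\ell_v^2)\ge c\,(|b|^2+\|\vartheta\|^2+\|f\|_T^2)$ whenever the right side is finite.

**C7.** $a\limsup_n\lambda_{1j}<\|\theta_{0j}\|$ for $j\le d_1$, and $a\limsup_n\lambda_{2s}<|\beta_{0s}|$ for $2\le s\le d_2$.

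Apart from C7, discussed in Remark 1, the additions to the original list enter the original argument as follows. Bounded $X$ is needed to evaluate the splines at $X^\top\beta$. Third moments are used to bound the cubic term $I_3$. The assertion that the quadratic term $I_2$ dominates uses C6 and the lower bound on the density of $T$; the original list even permits a constant $g_0$, for which $\beta_0$ is not identified. Conditioning on all of $X$ is used to centre the score. On the other hand, we need neither smoothness of the density of $U$ nor continuity of conditional moments.

Condition C6 holds, for instance, if $w\ge c$, $g_0$ is not constant, and the conditional covariance of $(J^\top X,Z)$ given $(U,T)$ is at least $cI$. The conditional variance of $\ell_v$ then controls $b$ and $\vartheta$, and the triangle inequality controls $f$.

**Spline bounds.** Jackson's inequality (de Boor, 2001, Chapter XII) states the following. If $k$ does not exceed the degree, the uniform distance from $F\in C^k$ to a spline space of mesh $\tau$ is at most $C\tau^k$ times the modulus of continuity of $F^{(k)}$ at $\tau$. Hence there are splines $\theta_{nj}$ and $g_n$ within $CK^{-r}$ of $\theta_{0j}$ and $g_0$ uniformly. We take $\theta_{nj}=0$ for $j>d_1$.

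Rescale each knot interval to unit length and use the equivalence of norms on polynomials of fixed degree. For any spline $s$ this gives

$$\sup|s^{(k)}|\le CK^{k+1/2}\Big(\int s^2\Big)^{1/2},\qquad k=0,1,2. \tag{A.1}$$

The supremum may be taken over the interval enlarged by $1/K$ at both ends. Apply the same rescaling, on each knot interval, to $g_n$ minus the degree-$m$ Taylor polynomial of $g_0$. It shows that $|g_n'-g_0'|\le CK^{1-r}$ on $\mathcal T$, and that $g_n'$ and $g_n''$ are bounded on the enlarged interval.

**Coordinates.** By C1, C3, C6 and the boundedness of $w$,

$$|v|^2:=E(w\ell_v^2)\;\asymp\;E\ell_v^2\;\asymp\;|b|^2+\|\vartheta\|^2+\|f\|_T^2. \tag{A.2}$$

The space $\mathbb V=\mathbb R^{p-1}\times\mathcal S_1^q\times\mathcal S_2$ has dimension at most $CK$. Use coordinates on $\mathbb V$ that are orthonormal for this norm. Then $\ell_v=D^\top v$ for a random vector $D$ with $E(wDD^\top)=I$.

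Let $v\in\mathbb V$ represent the parameter $(\beta_0^{(1)}+b,\ \theta_n+\vartheta,\ g_n+f)$. Write $\beta_v$ for its index vector and $\eta_0+\Delta_v$ for its regression function. Put

$$R=\Delta_0,\qquad \psi=-\phi_h',\qquad \delta=K^{-r}\log K,\qquad \mathbb B=\{v\in\mathbb V:|v|\le\delta\}.$$

The function $\psi$ and its first two derivatives are bounded. With $\mathbb P_n$ denoting the sample mean, the first term of (2.1) is $M(v)=-\mathbb P_n\phi_h(\varepsilon-\Delta_v)$.

**Lemma 1.** *Assume C1–C6, and let $S=\mathbb P_n\{\psi(\varepsilon)D\}-E(wRD)$. Then $|S|=O_p(K^{-r})$ and*

$$\sup_{v\in\mathbb B}\big|\nabla M(v)-(v-S)\big|=o_p(K^{-r-1/2}). \tag{A.3}$$

**Proof.** Let $\zeta=1+|Z|$ and $\omega=K^{3/2}\delta^2$. Since $r>2$ and $n\ge cK^{2r+1}$, both $\omega$ and $Kn^{-1/3}\delta$ are $o(K^{-r-1/2})$.

By C5, $E|\mathbb P_n\psi(\varepsilon)D|^2\le CK/n\le CK^{-2r}$. By Bessel's inequality, $|E(wRD)|^2\le E(wR^2)\le CK^{-2r}$. This proves the bound on $S$.

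*Step 1: pointwise bounds.* Let $D_v=\nabla_v\Delta_v$, and let $J_v$ be the Jacobian at $\beta_v$. For a unit vector $u=(b_u,\vartheta_u,f_u)$,

$$D_v^\top u=Z^\top\vartheta_u(U)+f_u(X^\top\beta_v)+(g_n+f)'(X^\top\beta_v)\,X^\top J_vb_u .$$

On $\mathbb B$ we have $|X^\top\beta_v-T|\le C\delta\le1/K$, so the spline bounds apply. They give $|f_u'|\le CK^{3/2}$, $|(g_n+f)'|\le C$ and $|(g_n+f)''|\le C(1+K^{5/2}\delta)\le CK^{3/2}$. Therefore

$$|D_v-D_{v'}|\le CK^{3/2}|v-v'|\quad(v,v'\in\mathbb B),\qquad |D_0-D|\le CK^{1-r}. \tag{A.4}$$

Also $|R|\le C\delta\zeta$, and $|D|\le C\sqrt K\zeta$ by (A.1). Since $\Delta_v=R+\int_0^1D_{tv}^\top v\,dt$, we obtain on $\mathbb B$

$$|D_v-D|\le C\omega/\delta,\qquad|\Delta_v-R-\ell_v|\le C\omega,\qquad|\Delta_v|\le C\delta\zeta+|\ell_v|\le C\sqrt K\,\delta\zeta. \tag{A.5}$$

Now $\nabla M(v)=-\mathbb P_n\{\psi(\varepsilon-\Delta_v)D_v\}$, and

$$\psi(\varepsilon-\Delta_v)D_v=\psi(\varepsilon)D-\psi'(\varepsilon)(R+\ell_v)D+\psi(\varepsilon)(D_v-D)+\rho_v, \tag{A.6}$$

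where

$$\begin{aligned}\rho_v={}&\{\psi(\varepsilon-\Delta_v)-\psi(\varepsilon)\}(D_v-D)+\{\psi(\varepsilon-\Delta_v)-\psi(\varepsilon)+\psi'(\varepsilon)\Delta_v\}D\\&-\psi'(\varepsilon)(\Delta_v-R-\ell_v)D .\end{aligned}$$

For unit $u$, Taylor's formula and (A.5) give

$$|\rho_v^\top u|\le C\big(|\Delta_v|\,\omega/\delta+\Delta_v^2|\ell_u|+\omega|\ell_u|\big)\le C\omega\big(\zeta^3+|\ell_{v/\delta}|+|\ell_u|\big). \tag{A.7}$$

*Step 2: the second and fourth terms of (A.6).* Let $\Xi$ be a matrix function of one observation with $|\Xi|\le CK\zeta^2$. Split it according to whether $\zeta\le n^{1/3}$. Bounding the first part by its variance and the second by its mean,

$$E|\mathbb P_n\Xi-E\Xi|\le CK\Big[\{n^{-1}E(\zeta^4;\zeta\le n^{1/3})\}^{1/2}+E(\zeta^2;\zeta>n^{1/3})\Big]\le CKn^{-1/3}.$$

Taking $\Xi=\psi'(\varepsilon)DD^\top$ and $\Xi=\psi'(\varepsilon)RD/\delta$ yields, uniformly on $\mathbb B$,

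$$\mathbb P_n\{\psi'(\varepsilon)(R+\ell_v)D\}=E(wRD)+v+O_p(Kn^{-1/3}\delta).$$

Taking $\Xi=DD^\top$ and using (A.2) yields $\sup_{|u|\le1}\mathbb P_n\ell_u^2=O_p(1)$. Hence (A.7) gives $\sup_{\mathbb B}|\mathbb P_n\rho_v|=O_p(\omega)$.

*Step 3: the third term.* For fixed $v\in\mathbb B$ and unit $u$, the variable $\psi(\varepsilon)(D_v-D)^\top u$ is centred by C5 and bounded by $C\omega/\delta$. By Hoeffding's (1963) inequality, its sample mean exceeds $\omega$ in absolute value with probability at most

$$2\exp(-cn\delta^2)\le2\exp(-cK\log^2K).$$

Let $v$ range over a $\delta^2$-net of $\mathbb B$ and $u$ over a $\tfrac12$-net of the unit sphere. By comparison of volumes, the nets can be chosen with at most $\exp(CK\log K)$ pairs. So, with probability tending to one, $|\mathbb P_n\psi(\varepsilon)(D_v-D)|\le2\omega$ at every net point $v$. By (A.4), moving $v$ by $\delta^2$ changes this vector by at most $C\omega$. The third term is therefore $O_p(\omega)$ uniformly on $\mathbb B$.

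Averaging (A.6) now proves (A.3). ∎

Call $b_s$ or $\vartheta_j$ a *null block* if the corresponding true parameter is zero. By C7, the penalties of all other blocks are constant on $\mathbb B$.

**Proof of Theorem 1.** Let $\hat v$ minimize (2.1) over the compact ball $\mathbb B$. Replacing $\hat v$ by $t\hat v$, with $0<t<1$, does not increase the penalty. Hence $M(t\hat v)\ge M(\hat v)$, and so $\hat v^\top\nabla M(\hat v)\le0$. Lemma 1 then gives

$$|\hat v|\le|S|+o_p(K^{-r})=O_p(K^{-r})=o_p(\delta).$$

Thus, with probability tending to one, $\hat v$ is interior to $\mathbb B$ and is a local minimizer. The rate (2.2) follows from (A.2) and the choice of $\theta_n$ and $g_n$. ∎

**Proof of Theorem 2.** By (2.2) and (A.2), $|\hat v|=O_p(K^{-r})$. So $\hat v\in\mathbb B$ with probability tending to one, and Lemma 1 gives $|\nabla M(\hat v)|=O_p(K^{-r})$. Also, with probability tending to one, the size $|\hat b_s|$ or $\|\hat\vartheta_j\|$ of every null block is below $\lambda_{\min}$.

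Suppose that one of these blocks is nonzero, with tuning parameter $\lambda$. Let $u\in\mathbb V$ consist of this block divided by its size, with zeros elsewhere. Then $|u|\le C$, and stationarity along $u$ gives $u^\top\nabla M(\hat v)+\lambda=0$. Hence $\lambda_{\min}\le C|\nabla M(\hat v)|$. Since $K^r\lambda_{\min}\to\infty$, this event has probability tending to zero. ∎

**Proof of Theorem 3.** Let $\mathbb V_{\mathcal A}$ be the subspace of $\mathbb V$ on which the null blocks vanish. With probability tending to one, $\hat v\in\mathbb V_{\mathcal A}$ and the penalty is constant on $\mathbb V_{\mathcal A}$ near $\hat v$. Thus $u^\top\nabla M(\hat v)=0$ for all $u\in\mathbb V_{\mathcal A}$. Since $K^{-r-1/2}\asymp n^{-1/2}$, Lemma 1 gives, uniformly for bounded $u\in\mathbb V_{\mathcal A}$,

$$E(w\ell_u\ell_v)\big|_{v=\hat v}=\mathbb P_n\{\psi(\varepsilon)\ell_u\}-E(wR\ell_u)+o_p(n^{-1/2}).$$

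Each entry of $\widetilde G_n$ is such an $\ell_u$, and it is orthogonal to $\mathcal N_n$. Hence $E(w\widetilde G_n\ell_v)=\Sigma_{1n}b_{\mathcal A}$ for $v\in\mathbb V_{\mathcal A}$. Since $\eta_0+R\in\mathcal N_n$, we also have $-E(wR\widetilde G_n)=\mu_n$. Therefore

$$\Sigma_{1n}\hat b_{\mathcal A}-\mu_n=\mathbb P_n\{\psi(\varepsilon)\widetilde G_n\}+o_p(n^{-1/2}). \tag{A.8}$$

By (A.2), $\mathcal N$ is closed and $\Sigma_1$ is positive definite. Continuous functions are dense in $L^2$ and are uniformly approximated by splines. So, again by (A.2),

$$\widetilde G_n-\widetilde G=(I-\Pi_n)\Pi G_{\mathcal A}\to0\quad\text{in mean square}.$$

It follows that $\Sigma_{1n}\to\Sigma_1$. By C5 and Chebyshev's inequality, $\widetilde G$ may replace $\widetilde G_n$ on the right of (A.8). That side is then a mean of independent copies of a fixed centred vector with covariance $\Sigma$, up to $o_p(n^{-1/2})$. Moreover,

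$$\hat\beta_{\mathcal A}-\beta_{0\mathcal A}=J_{\mathcal A}\hat b_{\mathcal A}+O_p(K^{-2r}),\qquad K^{-2r}=o(n^{-1/2}).$$

The central limit theorem now gives (2.3).

The centring term is deterministic and $J_{\mathcal A}$ has full column rank. The term can therefore be omitted exactly when $\sqrt n\,\mu_n\to0$. Finally, $R\in\mathcal N$ is orthogonal to $\widetilde G$, so

$$|\mu_n|=\big|E\{wR(\widetilde G_n-\widetilde G)\}\big|\le CK^{-r}\big\{E\,w|(I-\Pi_n)\Pi G_{\mathcal A}|^2\big\}^{1/2}.$$

Under the Hölder condition, Jackson's inequality makes the last factor $o(K^{-1/2})$. Thus $\mu_n=o(n^{-1/2})$. ∎
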